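# The Worst-Case Personalised Error of Clustered Federated Learning with Local Steps and Blending

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered federated learning gives each group of clients its own model, and a basic question is how far that model ends up from the clients' own optima. For $\mu$-strongly convex, $L$-smooth losses, Vomo-Donfack et al. (2026) proved that blended clustered local gradient descent contracts by $q=(1-\eta\mu)^\tau$ per round, where $\eta$ is the step size and $\tau$ the number of local steps. They bounded the remaining error by a blending term plus a multiple of the within-cluster dispersion of the optima. For $\eta=1/L$ and $\tau\ge2$ this multiple exceeds $\kappa^4$, where $\kappa=L/\mu$.

Under the same assumptions we prove an explicit error floor in which the multiple is at most $\min\{(\kappa+1)/2,\,1/(1-q^2)\}$, and we give matching lower bounds for every blending coefficient. The floor is the exact worst case when $\eta L\tau\le1$. It is within a factor $1+2/(2+\ln\kappa)$ of the worst case when $\eta=1/L$, and within a factor $2$ always. Quadratic losses are extremal in the first regime. In the second, other losses can be almost twice as bad. We also extend the calibration rule for blending to all losses in the class, and we bound the error when the partition changes in every round.

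## 1 Introduction

In federated learning (FL), $K$ clients with losses $F_1,\dots,F_K$ alternate local gradient steps with averaging at a server (McMahan et al., 2017). If the minimisers $\theta_k^{\rm loc}$ of these losses are far apart, no common model is close to all of them. Clustered methods therefore keep one model per group of clients (Ghosh et al., 2020). Their accuracy can be measured by the personalised error
$$
\mathcal E_t=\sum_{k=1}^K\omega_k\|x_k^t-\theta_k^{\rm loc}\|^2, \tag{1}
$$
where $x_k^t$ is the model of client $k$ after $t$ rounds and the weights $\omega_k>0$ sum to one.

The pTopoFL method of Vomo-Donfack et al. (2026) forms clusters from topological summaries of the data. In each round it averages within clusters, then moves each cluster model a fraction $\alpha$ towards the global mean. The main guarantee of that paper (Theorem 3 and Corollary 7) holds for any partition. It states that a round is a $q$-contraction and that
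$$
\mathcal E_t\le4q^{2t}\Delta^2+\frac{4\alpha^2}{(1-q)^2}D_0^2+4(1+\kappa^2)(1+C^2\kappa^2)\,V_{\rm in}. \tag{2}
$$
Here $\Delta$ is the initial distance to the limit, $D_0$ is the between-cluster spread of the limit at $\alpha=0$, and $V_{\rm in}$ is the within-cluster dispersion of the optima. The drift constant is $C=\min\{\frac12\eta L(\tau-1)(1+\eta\mu\tau),\frac{1+q}{1-q}\}$.

The rate $q$ is attained when every loss equals $\frac\mu2\|\theta\|^2$, so only the floor can be improved. This paper determines its worst-case size.

**Why non-quadratic losses need a separate argument.** On a quadratic loss, $\tau$ local steps act as a symmetric matrix, and spectral methods give sharp results (Charles and Konečný, 2021; M. Wang, 2026). On a general loss, the iterates can turn around the minimiser while approaching it only slowly. Averaging clients that turn in opposite directions then displaces the limit. We quantify how much turning convexity allows and compute its effect on the blended fixed point.

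**Contributions.**

1. **A sector bound for $\tau$ gradient steps** (Theorem 1). It equals the quadratic bound for short rounds and is governed by a harmonic sum otherwise.
2. **An end-to-end bound with matching lower bounds** (Theorems 2 and 3). At $\kappa=177$, $\tau=10$ and $\eta=1/L$, the setting of the pTopoFL synthetic experiments, the coefficient of $V_{\rm in}$ falls from about $8.9\cdot10^{10}$ to $6.62$. No coefficient below $6.49$ is valid.
3. **Calibration of blending for all losses** (Proposition 5). A rule previously proved for quadratics with a common Hessian holds in general, up to a sharp threshold.
4. **A bound under arbitrary re-clustering** (Theorem 6), which is attained when $\alpha=0$.

## 2 Background

### 2.1 Smooth convex functions

We use three standard facts (Nesterov, 2018, Section 2.1; Bauschke and Combettes, 2017).

- If $F$ is $\mu$-strongly convex and $L$-smooth, then $F-\frac\mu2\|\cdot\|^2$ is convex and $(L-\mu)$-smooth. For $0<\eta\le1/L$, the map $\mathrm{Id}-\eta\nabla F$ is $(1-\eta\mu)$-Lipschitz.
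- If $f$ is convex and $1$-smooth, then
$$
f(x)\ge f(x')+\langle\nabla f(x'),x-x'\rangle+\tfrac12\|\nabla f(x)-\nabla f(x')\|^2. \tag{3}
$$
- The projection $\Pi_{\mathcal P}$ onto a compact convex set $\mathcal P$ is monotone. Both $\Pi_{\mathcal P}$ and $\mathrm{Id}-\gamma\Pi_{\mathcal P}$, for $0\le\gamma\le1$, are $1$-Lipschitz. A point $g\in\mathcal P$ equals $\Pi_{\mathcal P}x$ exactly when it maximises $\langle\cdot,x-g\rangle$ over $\mathcal P$. The gradient of $\frac12\operatorname{dist}(\cdot,\mathcal P)^2$ is $\mathrm{Id}-\Pi_{\mathcal P}$.

### 2.2 Sector conditions

A map $u$ lies in the sector $[c-R,c+R]$ about a point $\theta^*$ if
$$
\|u(\theta)-c(\theta-\theta^*)\|\le R\|\theta-\theta^*\|\qquad\text{for all }\theta
$$
(Lessard et al., 2016). We apply this to the displacement produced by $\tau$ gradient steps. For quadratics the sector is $[1-q,\,1-(1-\eta L)^\tau]$. For general losses, contractivity gives $[1-q,\,1+q]$, the constants used by J. Wang et al. (2022, Lemma 4).

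## 3 Blended clustered local gradient descent

Fix a partition $\mathcal C$ of the clients. Equip $\mathcal X=(\mathbb R^p)^K$ with the norm $\|x\|_\omega^2=\sum_k\omega_k\|x_k\|^2$. Let $P_0$ replace each $x_k$ by the global $\omega$-weighted mean, and let $P_{\mathcal C}$ replace it by the $\omega$-weighted mean of its cluster. Then
$$
P_0,\qquad P_1=P_{\mathcal C}-P_0,\qquad P_2=I-P_{\mathcal C}
$$
are mutually orthogonal projectors with sum $I$.

**Round.** Client $k$ applies $T_k=(\mathrm{Id}-\eta\nabla F_k)^\tau$ to its model, and we write $T(x)=(T_k(x_k))_k$. With $\alpha\in[0,1]$ and $\beta=1-\alpha$, the server returns
$$
x^{t+1}=WT(x^t),\qquad W=\beta P_{\mathcal C}+\alpha P_0=P_0+\beta P_1. \tag{4}
$$
This is the training phase of pTopoFL, with $\omega_k$ the product of the cluster mass and the within-cluster weight. A single cluster gives FedAvg.

**Dispersion.** With $\theta^{\rm loc}=(\theta^{\rm loc}_k)_k$, the between-cluster and within-cluster dispersions are
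$$
V_{\rm bet}=\|P_1\theta^{\rm loc}\|_\omega^2,\qquad V_{\rm in}=\|P_2\theta^{\rm loc}\|_\omega^2 .
$$

## 4 Theory

All proofs are in Appendix A.

### 4.1 Setting

**Assumption 1 (Local objectives).** Every $F_k$ is $\mu$-strongly convex and $L$-smooth, with $0<\mu<L$, and $0<\eta\le1/L$.

**Assumption 2 (Fixed structure).** The partition and the coefficient $\alpha$ are the same in all rounds.

Both assumptions are in force until Section 4.6, which drops the second. Since $W$ has norm one and $T$ is $q$-Lipschitz, (4) has a unique fixed point $\hat x$. Moreover $\|x^t-\hat x\|_\omega\le q^t\Delta$, where $\Delta=\|x^0-\hat x\|_\omega$. We write $\mathcal E_\infty=\|\hat x-\theta^{\rm loc}\|^2_\omega$.

**Notation.**

- *Step parameters.* Put $r=1-\eta\mu$, $\nu=1-\eta L$, $q=r^\tau$, $m=1-q$ and $\gamma=1-\nu/r\in(0,1]$.
- *Short rounds.* Rounds are *short* if $\tau=1$ or $\nu^\tau\ge1/4$. This holds whenever $\eta L\tau\le1$.
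- *Harmonic sum and radii.* Define
$$
H=\sum_{s=0}^{\tau-1}\frac{\gamma}{1+2\gamma\sum_{i=1}^sr^i},\qquad
R_{\rm quad}=\frac{q-\nu^\tau}2,\qquad
R_\star=\begin{cases}R_{\rm quad}&\text{for short rounds},\\[2pt] \dfrac{qH}{1+H}&\text{otherwise.}\end{cases}
$$
- *Floor.* For $R>0$, put $c=m+R$ and $d=\alpha+\beta c$, and define
$$
\Phi(R)=\inf_{R<b\le c}\ \frac{b^2}{b^2-R^2}\Bigl(V_{\rm in}+\frac{\alpha^2V_{\rm bet}}{d^2-\beta^2b^2}\Bigr). \tag{5}
$$
The last fraction is read as $0$ when $\alpha=0$.

### 4.2 What local steps can do

**Theorem 1 (Sector bound).** *For every client $k$ and every $\theta$,*
$$
\bigl\|\theta-T_k(\theta)-(m+R_\star)(\theta-\theta_k^{\rm loc})\bigr\|\le R_\star\|\theta-\theta_k^{\rm loc}\|. \tag{6}
$$
*Moreover $R_{\rm quad}\le R_\star\le2R_{\rm quad}\le q$.*

At $\eta=1/L$, the composition rule for averaged maps (Combettes and Yamada, 2015) gives (6) with $\tau$ in place of $H$. The harmonic sum appears because all $\tau$ steps descend the same function.

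### 4.3 The end-to-end error

**Theorem 2 (End-to-end personalised error).** *For all $t\ge0$,*
$$
\sqrt{\mathcal E_t}\le q^t\Delta+\sqrt{\Phi(R_\star)}.
$$
*The floor satisfies*
$$
\Phi(R_\star)\le\Lambda\Bigl(V_{\rm in}+\frac{\alpha}{\alpha+2\beta(m+R_\star)}V_{\rm bet}\Bigr),
$$
*with equality at $\alpha=0$, where*
$$
\Lambda:=1+\frac{R_\star^2}{m(m+2R_\star)}\le\min\Bigl\{\frac{\kappa+1}2,\ \frac1{1-q^2}\Bigr\}.
$$

Unlike (2), this floor has no drift factor, and it depends on the federation only through the two dispersions.

Any single shared model has error at least $V_{\rm in}+V_{\rm bet}$. At $\alpha=0$, the limit therefore beats every shared model once $V_{\rm in}/(V_{\rm in}+V_{\rm bet})<1/\Lambda$.

### 4.4 Can the floor be lowered further?

Fix $\mu,L,\eta,\tau,\alpha$ and the values $V_{\rm in},V_{\rm bet}\ge0$. Let $\mathcal W$ be the supremum of $\mathcal E_\infty$ over all federations with these parameters, in any dimension and with any number of clients, weights and partition. Let $\mathcal W_{\rm quad}$ be the same supremum over quadratic losses. Theorem 2 gives $\mathcal W\le\Phi(R_\star)$.

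**Theorem 3 (Sharpness).** *The following hold for every $\alpha$, $V_{\rm in}$ and $V_{\rm bet}$.*

*(a) $\mathcal W_{\rm quad}=\Phi(R_{\rm quad})\ge\frac12\Phi(R_\star)$.*

*(b) For short rounds, $\mathcal W=\Phi(R_\star)$.*

*(c) For $\eta=1/L$ and every $\tau$,*
$$
\Phi(R_\star)\le\Bigl(1+\frac m{1+H}\Bigr)\mathcal W\le\Bigl(1+\frac2{2+\ln\kappa}\Bigr)\mathcal W .
$$

*(d) If $\kappa\to\infty$ and $\eta L\tau\to\infty$, then $\mathcal W\ge(1-o(1))\Phi(R_\star)$, uniformly in $\alpha,V_{\rm in},V_{\rm bet}$.*

*All lower bounds use four equally weighted clients in two clusters, with $p=3$.*

**Corollary 4 (Quadratics are not the worst case).** *Let $\eta=1/L$, $\alpha=0$ and $V_{\rm in}>0$. Fix $\tau$ and put $H^\circ_\tau=1+\frac13+\dots+\frac1{2\tau-1}$. As $\kappa\to\infty$,*
$$
\mathcal W\sim\frac{\kappa}{2\tau}\,\frac{H^\circ_\tau}{1+H^\circ_\tau}\,V_{\rm in},\qquad
\mathcal W_{\rm quad}\sim\frac\kappa{4\tau}\,V_{\rm in}.
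$$

The limiting ratio is $8/7$ for two local steps and increases to $2$ with $\tau$. In this regime additional local steps lower the worst-case floor, whereas the coefficient in (2) grows with $\tau$.

The table evaluates the formulas at $\kappa=177$, $\tau=10$, $\eta=1/L$ and $\alpha=0$.

| Quantity | Coefficient of $V_{\rm in}$ |
|---|---|
| Upper bound (2) | $\approx8.9\cdot10^{10}$ |
| Upper bound of Theorem 2 | $<6.62$ |
| Lower bound of Theorem 3(c) | $>6.49$ |
| Worst quadratic federation | $\approx5.05$ |

### 4.5 Calibrating the blending coefficient

Put $\bar\alpha=\alpha/(1-\beta q)$. For quadratics with a common Hessian, Vomo-Donfack et al. (2026, Proposition 5) showed that blending removes at most a fraction $\bar\alpha$ of the between-cluster deviation. They accordingly choose $\alpha$ to reach a target $\bar\alpha$, namely $0.3$. The next result justifies this rule for general losses.

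**Proposition 5 (Calibration).** *If $\bar\alpha\le1/2$, then for all $t\ge0$,*
$$
\sqrt{\mathcal E_t}\le q^t\Delta+\sqrt{\Lambda V_{\rm in}}+\bar\alpha\sqrt{V_{\rm bet}}. \tag{7}
$$
*For every $\bar\alpha\in(1/2,1]$ and every $\tau$, inequality (7) fails for some quadratic federation.*

### 4.6 Re-clustering during training

**Theorem 6 (Changing partitions).** *Keep Assumption 1 and the weights $\omega$. Let round $s$ use any partition $\mathcal C_s$ and any $\alpha_s\in[0,1]$, possibly chosen from the current models. Then, for every $x^0\in\mathcal X$,*
$$
\mathcal E_t\le q^{2t}\mathcal E_0+\sum_{s<t}q^{2(t-1-s)}\Bigl(V_{\rm in}(\mathcal C_s)+\frac{\alpha_s}{2-\alpha_s}V_{\rm bet}(\mathcal C_s)\Bigr).
$$
*If all $\alpha_s=0$, then for any $t$ and any prescribed values of $\mathcal E_0$ and $V_{\rm in}(\mathcal C_s)$, equality holds for some scalar quadratic losses of curvature $\mu$.*

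For these losses a fixed partition has floor $V_{\rm in}$. Switching between equally good partitions can thus multiply the error by almost $1/(1-q^2)$.

## 5 Related work

**Theory of local steps.** The fixed-point view of FedAvg was developed by Malinovsky et al. (2020) and Charles and Konečný (2021), and refined by Patel et al. (2024) and Mangold et al. (2025). The closest sharp result is due to M. Wang (2026). That paper computes the worst-case distance between the fixed point and the global minimiser, per unit of gradient heterogeneity. It covers local gradient descent on quadratics and proximal updates on general losses. We study a different error, (1), and treat finitely many gradient steps on general losses, with clusters and blending.

**Minimisers of sums.** Zamani et al. (2024) showed that if the minimisers of the summands lie in a unit ball, the minimiser of the sum is within $(\kappa+1)/(2\sqrt\kappa)$ of its centre. For $\tau=1$, our $\Lambda$ is the square of this Kantorovich constant. The case $\tau=1$, $\alpha=0$ of Theorem 2 is a mean-square analogue of their theorem.

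**Clustered FL.** Ghosh et al. (2020) analyse changing assignments under a latent cluster model, and Ma et al. (2022) do so under bounded gradients. Theorem 6 needs neither hypothesis, but it does not show that any rule finds good partitions.

**Proof techniques.** Summing instances of (3) with chosen multipliers, and testing on Huber-type functions, comes from performance estimation (Drori and Teboulle, 2014; Taylor et al., 2017). Energy estimates with linearly growing weights are classical for the proximal point method (Güler, 1991). Baillon (1978) used planar convex functions to rotate a gradient flow with little loss of norm, and Lemma 10 is a quantitative polygonal form of that idea. Lemma 9 draws on the geometry of scaled relative graphs (Ryu et al., 2022; Pates, 2021).

## 6 Discussion and limitations

The proof of (2) passes through the cluster optima and bounds each intermediate distance separately. Comparing the limit directly with the client optima avoids these losses. For the upper bound, local training then enters only through the two numbers $m$ and $R_\star$.

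**Limitations.**

1. *Intermediate step sizes.* If rounds are not short, $\eta<1/L$ and $\eta L\tau$ stays bounded, we determine $\mathcal W$ only within a factor $2$.
2. *Scope.* We assume exact gradients, full participation and strong convexity.
3. *Error measure.* The error (1) is a distance to the minimisers of the local losses. It does not capture the statistical benefit of pooling data.

## 7 Conclusion

We gave an explicit error floor for blended clustered local gradient descent on all smooth strongly convex losses. It is exact for short rounds, asymptotically exact at step size $1/L$, and always within a factor $2$ of the worst case.

## Appendix A. Proofs

Call a function *admissible* if it is $\mu$-strongly convex, $L$-smooth and minimised at $0$. For such a function write $T_f=(\mathrm{Id}-\eta\nabla f)^\tau$. The *defect* at $x$ is $w=qx-T_f(x)$. Inequality (6) with radius $R$ reads $\|w-Rx\|\le R\|x\|$, that is,
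$$
\|w\|^2\le2R\langle w,x\rangle. \tag{8}
$$

### A.1 Auxiliary lemmas

**Lemma 7 (Linear estimate).** *Let $R>0$ and $J=cP_0+dP_1+P_2$. Suppose that $e,v,a\in\mathcal X$ satisfy*
$$
Je+Wv=-(I-W)a,\qquad\|v\|_\omega\le R\|e\|_\omega. \tag{9}
$$
*Then $\|e\|_\omega^2\le\Phi(R)$, evaluated at $V_{\rm bet}=\|P_1a\|_\omega^2$ and $V_{\rm in}=\|P_2a\|_\omega^2$.*

*Proof.* Projecting (9) gives
$$
cP_0e=-P_0v,\qquad dP_1e=-\alpha P_1a-\beta P_1v,\qquad P_2e=-P_2a.
$$
Fix $b\in(R,c]$ and put $D=d^2-\beta^2b^2$. If $\alpha>0$, then $D>0$, and Cauchy–Schwarz gives
$$
\|P_1e\|_\omega^2\le\frac{(\alpha\sqrt{V_{\rm bet}}+\beta\|P_1v\|_\omega)^2}{D+\beta^2b^2}\le\frac{\alpha^2V_{\rm bet}}D+\frac{\|P_1v\|_\omega^2}{b^2}.
$$
If $\alpha=0$, the same bound holds because $d=c\ge b$. Also $\|P_0e\|_\omega\le\|P_0v\|_\omega/b$. Adding the three components,
$$
\|e\|_\omega^2\le V_{\rm in}+\frac{\alpha^2V_{\rm bet}}D+\frac{R^2}{b^2}\|e\|_\omega^2.
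$$
Rearrange and take the infimum over $b$. ∎

**Lemma 8 (Dependence on the radius).** *The ratio $\Phi(R)/R$ is non-increasing in $R$.*

*Proof.* Substituting $b=R+y$ in (5),
$$
\frac{\Phi(R)}R=\inf_{0<y\le m}\frac1y\Bigl(1+\frac yR\Bigr)\frac{R+y}{2R+y}\Bigl(V_{\rm in}+\frac{\alpha^2V_{\rm bet}}{(\alpha+\beta(m-y))(\alpha+\beta(m+y+2R))}\Bigr).
$$
Every factor is non-negative and non-increasing in $R$. ∎

**Lemma 9 (From one client to a federation).** *Let $f$ be admissible on $\mathbb R^2$, and let its defect $w$ at some $x$ satisfy $\langle w,x\rangle>0$. Put $R=\|w\|^2/(2\langle w,x\rangle)$ and assume*
$$
\cos^2\angle(w,x)\ge\frac m{2(m+R)}. \tag{10}
$$
*Then, for all $\alpha,V_{\rm in},V_{\rm bet}$, some federation of four clients in $\mathbb R^3$ has $\mathcal E_\infty=\Phi(R)$. Its losses are quadratic if $f$ is.*

*Proof. Step 1: equality in Lemma 7.* We construct $e=(e_0,e_1,e_2)$ and $v=(v_0,v_1,0)$ in $\mathbb R^3$ with
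$$
ce_0+v_0=0,\qquad de_1+\beta v_1=\alpha\sqrt{V_{\rm bet}},\qquad e_2=\sqrt{V_{\rm in}}, \tag{11}
$$
$$
\|e\|^2=\Phi(R),\qquad\|v\|=R\|e\|,\qquad-c\langle e,v\rangle\ge\|v\|^2. \tag{12}
$$
If $V_{\rm in}+\alpha V_{\rm bet}=0$, take $e=v=0$. Otherwise the objective in (5) diverges as $b\downarrow R$, so it has a minimiser $b\in(R,c]$. With $D=d^2-\beta^2b^2$, set $e_2=\sqrt{V_{\rm in}}$ and
$$
e_1=\alpha d\sqrt{V_{\rm bet}}/D,\qquad v_1=-\alpha\beta b^2\sqrt{V_{\rm bet}}/D,
$$
both read as $0$ when $\alpha=0$.

At the minimiser, the derivative of the objective with respect to $b^2$ is a positive multiple of $v_1^2-R^2\Phi(R)$. Hence $v_1^2\le R^2\Phi(R)$, with equality if $b<c$. Put $v_0=-(R^2\Phi(R)-v_1^2)^{1/2}$ and $e_0=-v_0/c$. Then (11) holds and $\|v\|^2=R^2\Phi(R)$.

Either $v_0=0$ or $b=c$, so $e_0^2=v_0^2/b^2$. Also $e_1^2=\alpha^2V_{\rm bet}/D+v_1^2/b^2$. Therefore
$$
\|e\|^2=V_{\rm in}+\frac{\alpha^2V_{\rm bet}}D+\frac{R^2}{b^2}\Phi(R)=\Phi(R).
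$$
Finally, $cd\ge\beta b^2$ gives $ce_1\ge|v_1|$, so $-c\langle e,v\rangle=v_0^2+ce_1|v_1|\ge\|v\|^2$. This proves (12).

*Step 2: one loss.* We find an admissible $F$ on $\mathbb R^3$ whose defect at $e$ is $\tilde w=Re+v$. If $\tilde w=0$, take $F=\frac\mu2\|\cdot\|^2$. Otherwise (12) and (10) give
$$
\|\tilde w\|^2=2R\langle\tilde w,e\rangle,\qquad
0<\frac{\langle\tilde w,e\rangle}{\|e\|^2}\le R-\frac{R^2}c=\frac{Rm}c\le2R\cos^2\angle(w,x)=\frac{\langle w,x\rangle}{\|x\|^2}.
$$
The function $f^+(y,\xi)=f(y)+\frac\mu2\xi^2$ is admissible and has defect $(w,0)$ at $(x,\xi)$ for every $\xi$. Choose $\xi$ so that
$$
\frac{\langle w,x\rangle}{\|x\|^2+\xi^2}=\frac{\langle\tilde w,e\rangle}{\|e\|^2}.
$$
The pairs $((x,\xi),(w,0))$ and $(e,\tilde w)$ then have proportional Gram matrices. So some map $\zeta U$, with $\zeta>0$ and $U$ orthogonal, sends the first pair to the second. Take $F(y)=\zeta^2f^+(U^\top y/\zeta)$. It satisfies $T_F(e)=qe-\tilde w=e-u$, where $u=ce+v$.

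*Step 3: four copies.* Index the clients by $(i,j)\in\{\pm1\}^2$, with weights $1/4$ and cluster label $i$. Let $O_{ij}=\operatorname{diag}(1,i,j)$ and
$$
\theta_{ij}^{\rm loc}=-O_{ij}\bigl(0,\sqrt{V_{\rm bet}},\sqrt{V_{\rm in}}\bigr),\qquad F_{ij}(\theta)=F\bigl(O_{ij}(\theta-\theta^{\rm loc}_{ij})\bigr).
$$
The dispersions have the prescribed values. Put $z=e_1-\sqrt{V_{\rm bet}}$ and $\hat x_{ij}=\theta_{ij}^{\rm loc}+O_{ij}e=(e_0,iz,0)$.

Local training sends $\hat x_{ij}$ to $\hat x_{ij}-O_{ij}u$. Since $u_0=0$, averaging and blending then give $(e_0,i\beta(z-u_1),0)$. The second equation in (11) says $\alpha z+\beta u_1=0$, so $\beta(z-u_1)=z$. Thus $\hat x$ is the fixed point, and $\mathcal E_\infty=\|e\|^2=\Phi(R)$. ∎

In the next lemma we identify $\mathbb R^2$ with $\mathbb C$.

**Lemma 10 (A polygonal spiral).** *Let $\varrho\in(0,1]$, $N\ge2$ and $0<\varphi\le\pi/2$. Put $n_s=1+2\sum_{i=1}^s\varrho^i$ and $S=\sum_{s<N}1/n_s$. There are points $g_0,\dots,g_{N-1}$ such that, with*
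$$
x_0=1,\qquad z_s=x_s-g_s,\qquad x_{s+1}=\varrho z_s,\qquad\mathcal P=\operatorname{conv}\{0,g_0,\dots,g_{N-1}\},
$$
*the following hold.*

*(i) For every $y$ on the segment $[x_s,z_s]$, the point $g_s$ maximises $\langle\cdot,y\rangle$ over $\mathcal P$. In particular $\Pi_{\mathcal P}x_s=g_s$. Also $\langle g,x_N\rangle\le0$ for all $g\in\mathcal P$.*

*(ii) $x_N=\varrho^N\ell e^{\mathrm i\varphi}$, where $0<\ell<1$ and $\dfrac{1-\ell}{1+\ell}\le\dfrac{\tan^2(\varphi/2)}S$.*

*Proof.* The angles $\phi_s=\varphi/(Sn_s)$ are decreasing, lie in $(0,\pi/2)$ and sum to $\varphi$. Starting from $\epsilon_{N-1}=0$, define backwards
$$
\ell_s=\frac{\cos\phi_s}{1+\epsilon_s},\qquad\epsilon_{s-1}=\varrho(1-\ell_s\cos\phi_s).
$$
Then $\epsilon_s\ge0$ and $0<\ell_s<1$. Set $z_s=\ell_se^{\mathrm i\phi_s}x_s$, which determines all $x_s$ and $g_s$, and put $g_N=0$.

(i) We have $g_s/z_s=\epsilon_s-\mathrm i\sin\phi_s/\ell_s$. For $s\le N-2$ we also have $g_{s+1}/z_s=\epsilon_s-\mathrm i\varrho\ell_{s+1}\sin\phi_{s+1}$. Since the angles decrease and $\epsilon_{N-1}=0$,
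$$
g_l-g_{l+1}=-\mathrm i\,c_lz_l\quad\text{with }c_l\ge0,\qquad0\le l<N.
$$
Hence $\langle g_l-g_{l+1},y\rangle=c_l|z_l||y|\sin(\arg z_l-\arg y)$. For $y\in[x_s,z_s]$, this is non-negative when $l\ge s$ and non-positive when $l<s$. So $\langle g_l,y\rangle$, for $0\le l\le N$, is largest at $l=s$. The last claim follows by taking $y=z_{N-1}$, because $\langle g_{N-1},z_{N-1}\rangle=0$.

(ii) Here $\ell=\prod_s\ell_s$. The recursion gives
$$
\epsilon_{s-1}=\varrho\,\frac{\epsilon_s+\sin^2\phi_s}{1+\epsilon_s}\le\varrho(\epsilon_s+\sin^2\phi_s),
$$
so $\sum_s\epsilon_s\le\frac12\sum_s(n_s-1)\sin^2\phi_s$. Using $\ln(1+\epsilon)\le\epsilon$ and $\sin^2\phi\le2\ln\sec\phi$, we obtain $\ln(1/\ell)\le\sum_sn_s\ln\sec\phi_s$.

By concavity, $\tanh$ is subadditive on $[0,\infty)$ and $\tanh(nx)\le n\tanh x$ for $n\ge1$. Also $\tanh(\frac12\ln\sec\phi)=\tan^2(\phi/2)$. Therefore
$$
\frac{1-\ell}{1+\ell}=\tanh\Bigl(\frac12\ln\frac1\ell\Bigr)\le\sum_sn_s\tan^2\frac{\phi_s}2\le\sum_s\frac{\tan^2(\varphi/2)}{S^2n_s}=\frac{\tan^2(\varphi/2)}S.
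$$
The last inequality uses the convexity of $\tan$ and $Sn_s\ge1$. ∎

### A.2 Proof of Theorem 1

Translate so that $F=F_k$ is admissible and $F(0)=0$. The function $f=(F-\frac\mu2\|\cdot\|^2)/(L-\mu)$ is convex and $1$-smooth, with $f(0)=0$ and $\nabla f(0)=0$. Put $\lambda=1-\gamma=\nu/r$. With $g_s=\nabla f(x_s)$, the local iterates satisfy $x_{s+1}=r(x_s-\gamma g_s)$.

*Consequences of convexity.* Let $z_s=x_s-g_s$ and $h_s=f(x_s)-\frac12\|g_s\|^2$. Apply (3) to the pairs $(x_s,0)$, $(0,x_s)$ and $(x_{s-1},x_s)$. This gives
$$
0\le h_s\le\langle g_s,z_s\rangle,\qquad h_{s-1}\ge h_s+\langle g_s,z_{s-1}-z_s\rangle.
$$
The iteration can be written $rz_{s-1}=z_s+g_s-\nu g_{s-1}$. Hence
$$
rh_{s-1}\ge rh_s+(1-r)\langle g_s,z_s\rangle+\langle g_s,g_s-\nu g_{s-1}\rangle\ge h_s+\langle g_s,g_s-\nu g_{s-1}\rangle.
$$
Rescale by $y_s=r^{-s}x_s$, $G_s=r^{-s}g_s$ and $\hat h_s=r^{-2s}h_s$. Then $y_{s+1}=y_s-\gamma G_s$, and
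$$
\hat h_{s-1}/r-\hat h_s\ge\langle G_s,G_s-\lambda G_{s-1}\rangle, \tag{13}
$$
$$
\|y_s\|^2-\|y_{s+1}\|^2=2\gamma\langle G_s,y_s\rangle-\gamma^2\|G_s\|^2\ge\gamma\bigl(2\hat h_s+(1+\lambda)\|G_s\|^2\bigr). \tag{14}
$$

*Summation.* Take multipliers satisfying
$$
a_0=a_\tau=0,\qquad0\le a_{s+1}\le r(1+a_s). \tag{15}
$$
Since $\hat h_s\ge0$, we have $\sum_{s=1}^{\tau-1}a_s(\hat h_{s-1}/r-\hat h_s)\le\sum_{s<\tau}\hat h_s$. Writing $E=\|y_0\|^2-\|y_\tau\|^2$, inequalities (13) and (14) give
$$
\frac E\gamma\ge(1+\lambda)\sum_{s<\tau}\|G_s\|^2+2\sum_{s=1}^{\tau-1}a_s\langle G_s,G_s-\lambda G_{s-1}\rangle. \tag{16}
$$

Suppose the right side is at least $\sum_sn_s\|G_s\|^2$ with all $n_s>0$, and put $\bar H=\sum_s\gamma/n_s$. By Cauchy–Schwarz, $\|y_0-y_\tau\|^2=\gamma^2\|\sum_sG_s\|^2\le\bar HE$. Thus
$$
2\langle y_0-y_\tau,y_0\rangle=\|y_0-y_\tau\|^2+E\ge(1+1/\bar H)\|y_0-y_\tau\|^2.
$$
The defect at $x_0$ is $q(y_0-y_\tau)$, so (8) holds with $R=q\bar H/(1+\bar H)$. It remains to choose the multipliers.

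*General rounds.* Take $a_s=\sum_{i=1}^sr^i$ for $s<\tau$, which satisfies (15). Use
$$
2\langle G_s,G_s-\lambda G_{s-1}\rangle\ge(2-\lambda)\|G_s\|^2-\lambda\|G_{s-1}\|^2.
$$
The coefficient of $\|G_s\|^2$ becomes $1+\lambda+(2-\lambda)a_s-\lambda a_{s+1}$. This is at least $n_s:=1+2\gamma a_s$, because $a_{s+1}\le1+a_s$. So $\bar H=H$.

*Short rounds.* We show that $\bar H=(1-\lambda^\tau)/(1+\lambda^\tau)$ is valid, which gives $R=R_{\rm quad}$. For $\tau=1$ this follows from (16) with $n_0=1+\lambda$.

Now let $\nu^\tau\ge1/4$. Take
$$
a_s=B_s(1-\lambda^{\tau-s}),\qquad B_s=\sum_{i=1}^s\lambda^{-i}.
$$
To check (15), put $Z=1-\lambda^{\tau-s-1}$. Then $a_{s+1}/r=(1+B_s)Z/\nu$ and $a_s\ge B_sZ$. Since $\lambda\ge\nu$, we have $Z\le1-\nu^{\tau-s-1}$ and $1+(1-\nu)B_s\le\nu^{-s}$. Hence
$$
\frac{a_{s+1}}r-a_s\le\frac{Z\,(1+(1-\nu)B_s)}\nu\le\frac{1-\nu^{\tau-s-1}}{\nu^{s+1}}\le1.
$$
The last step uses $\nu^{s+1}+\nu^{\tau-s-1}\ge2\nu^{\tau/2}\ge1$.

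This time use $2\langle G_s,G_s-\lambda G_{s-1}\rangle\ge\|G_s\|^2-\lambda^2\|G_{s-1}\|^2$. From $\gamma a_s=(1+\lambda^\tau)\lambda^{-s}-1-\lambda^{\tau-2s}$, the coefficient of $\|G_s\|^2$ is
$$
n_s=1+\lambda+a_s-\lambda^2a_{s+1}=(1+\lambda^\tau)\lambda^{-s}.
$$
Summing $\gamma/n_s$ gives the claimed $\bar H$.

*Comparison of the radii.* Applying (8) to $\frac L2\|\cdot\|^2$ gives $R_{\rm quad}\le R_\star$. Since $H\le\gamma\tau$ and $\lambda^\tau\le1/(1+\gamma\tau)$, we have $qH/(1+H)\le q(1-\lambda^\tau)=2R_{\rm quad}\le q$. ∎

### A.3 Proof of Theorem 2

Take $R=R_\star$, and put $e=\hat x-\theta^{\rm loc}$ and $v=\hat x-T(\hat x)-ce$. Theorem 1 gives $\|v\|_\omega\le R\|e\|_\omega$. Since $I-W+cW=J$, the equation $\hat x=WT(\hat x)$ is the equation in (9) with $a=\theta^{\rm loc}$. Lemma 7 yields $\mathcal E_\infty\le\Phi(R_\star)$, and the triangle inequality gives the bound on $\mathcal E_t$.

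Taking $b=c$ in (5) gives the simplified bound, since $d^2-\beta^2c^2=\alpha(\alpha+2\beta c)$ and $c^2/(c^2-R^2)=\Lambda$. This choice of $b$ is optimal when $\alpha=0$.

The expression for $\Lambda$ increases with $R_\star$, and $R_\star\le q$. Hence $\Lambda\le1/(1-q^2)$. Concavity of $x\mapsto1-(1-x)^\tau$ gives $1-\nu^\tau\le\kappa m$, so $R_\star\le q-\nu^\tau\le(\kappa-1)m$. Therefore $\Lambda\le1+R_\star/(2m)\le(\kappa+1)/2$. ∎

### A.4 Proof of Theorem 3 and Corollary 4

*Parts (a) and (b).* For an admissible quadratic $f$, the map $\mathrm{Id}-T_f$ is symmetric with spectrum in $[m,m+2R_{\rm quad}]$. So (6) holds with radius $R_{\rm quad}$, and the argument of A.3 gives $\mathcal W_{\rm quad}\le\Phi(R_{\rm quad})$.

The function $\frac L2\|\cdot\|^2$ has defect $2R_{\rm quad}\,x$, so Lemma 9 gives equality. Lemma 8 and $R_{\rm quad}\le R_\star\le2R_{\rm quad}$ complete (a). Part (b) follows because $R_\star=R_{\rm quad}$ for short rounds.

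*The test functions.* Any radius $R$ supplied by Lemma 9 satisfies $R\le R_\star$, by Theorem 1. Lemma 8 then gives
$$
\mathcal W\ge\Phi(R)\ge(R/R_\star)\,\Phi(R_\star). \tag{17}
$$
For a convex polygon $\mathcal P\ni0$, define
$$
f_{\mathcal P}(x)=\frac L2|x|^2-\frac{L-\mu}2\operatorname{dist}(x,\mathcal P)^2.
$$
Its gradient $\mu x+(L-\mu)\Pi_{\mathcal P}x$ is $\mu$-strongly monotone and $L$-Lipschitz, and vanishes at $0$. So $f_{\mathcal P}$ is admissible. One gradient step is $x\mapsto r(x-\gamma\Pi_{\mathcal P}x)$.

*Part (c).* For $\tau=1$ the first inequality follows from (b), so let $\tau\ge2$. Here $\gamma=1$. Apply Lemma 10 with $\varrho=r$, $N=\tau$ and $\varphi=2\arctan\sqrt m$, so that $S=H$.

By (i), the points $x_s$ are the gradient iterates of $f_{\mathcal P}$ started at $1$. By (ii), the defect at $1$ is $w=q(1-\ell e^{\mathrm i\varphi})$, with $\sigma:=(1-\ell)/(1+\ell)\le m/H\le m$. Using $\sin^2(\varphi/2)=m/(1+m)$, the radius $R=|w|^2/(2\operatorname{Re}w)$ satisfies
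$$
\frac qR=1+\frac{1-\ell^2}{(1-\ell)^2+4\ell\sin^2(\varphi/2)}=1+\frac{(1+m)\sigma}{m+\sigma^2}. \tag{18}
$$
Since $(m-\sigma)(1-\sigma)\ge0$, the right side is at most $2$, so $R\ge q/2$. Moreover
$$
\tan\angle(w,1)=\frac{\ell\sin\varphi}{1-\ell\cos\varphi}\le\cot\frac\varphi2=m^{-1/2}.
$$
Thus $\cos^2\angle(w,1)\ge m/(1+m)\ge m/(2m+2R)$, which is (10).

Equation (18) also gives $q/R\le1+(1+m)/H$. As $q/R_\star=1+1/H$, we obtain $R_\star/R\le1+m/(1+H)$. Now (17) proves the first inequality.

For the second, note that $m\le\min\{1,\tau/\kappa\}$ and $H\ge H^\circ_\tau\ge\frac12\ln\tau$ for every $\tau\ge1$. The function $\min\{1,\tau/\kappa\}/(1+\frac12\ln\tau)$ of $\tau\in[1,\infty)$ is largest at $\tau=\kappa$, where it equals $2/(2+\ln\kappa)$.

*Part (d).* Fix $N\ge2$ and apply Lemma 10 with $\varrho=1$ and $\varphi=\pi/2$, so that $x_N=\mathrm i\ell$. Let $A$ be the diameter of $\mathcal P$. We show that gradient descent on a scaled copy of $f_{\mathcal P}$ follows the spiral.

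Put $n=\min\{\tau,\lfloor1/(2\eta\mu)\rfloor\}$. Then $r^n\ge1/2$ and
$$
\gamma n\ge(1-1/\kappa)\min\{\eta L\tau,\ \kappa/2-1\}\to\infty.
$$
Choose $\varepsilon>0$ so that the numbers $\varepsilon_s=\varepsilon r^{-s}$ satisfy $\gamma\sum_{s<n}\varepsilon_s=N$. For $s<n$ we then have $\varepsilon_s\le\delta:=2N/(\gamma n)$, and $\delta\to0$.

Write the gradient iterates of $f_{\varepsilon\mathcal P}$ started at $1$ as $r^sy_s$. They satisfy
$$
y_{s+1}=y_s-\gamma\Pi_{\varepsilon_s\mathcal P}y_s=y_s-\gamma\varepsilon_s\xi_s,
$$
where $\xi_s$ maximises $\langle\cdot,y_s-\varepsilon_s\xi_s\rangle$ over $\mathcal P$.

Define two paths on $[0,N]$, both starting at $1$. The path $y$ moves with velocity $-\xi_s$ for time $\gamma\varepsilon_s$, for $s=0,\dots,n-1$, and ends at $y_n$. The path $Y$ moves with velocity $-g_j$ on $[j,j+1]$ and ends at $x_N$.

At a time when the velocities are $-\xi_s$ and $-g_j$, the maximising properties of $\xi_s$ and $g_j$ give
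$$
\langle\xi_s-g_j,\ y_s-\varepsilon_s\xi_s-Y\rangle\ge0.
$$
At that time $y$ is within $\delta A$ of $y_s-\varepsilon_s\xi_s$. So the derivative of $|y-Y|^2$, which is $-2\langle\xi_s-g_j,y-Y\rangle$, is at most $2A^2\delta$. Hence $|y_n-x_N|^2\le2NA^2\delta$.

Each later map $\mathrm{Id}-\gamma\Pi_{\varepsilon_s\mathcal P}$ is $1$-Lipschitz, and it fixes $x_N$ by Lemma 10(i). Therefore $y_\tau\to\mathrm i\ell$. The defect $w=q(1-y_\tau)$ then satisfies
$$
R/q\to\frac{1+\ell^2}2,\qquad\cos^2\angle(w,1)\to\frac1{1+\ell^2}>\frac12.
$$
So (10) eventually holds. Since $R_\star\le q$, inequality (17) gives $\mathcal W\ge(\frac{1+\ell^2}2-o(1))\Phi(R_\star)$, where the $o(1)$ does not depend on $\alpha,V_{\rm in},V_{\rm bet}$. Finally, $\ell\to1$ as $N\to\infty$, by Lemma 10(ii).

*Corollary 4.* As $\kappa\to\infty$, we have $m\sim\tau/\kappa$, $R_{\rm quad}\to\frac12$ and $R_\star\to H^\circ_\tau/(1+H^\circ_\tau)$. At $\alpha=0$, both radii satisfy $\Phi(R)\sim RV_{\rm in}/(2m)$. Apply (a) and (c). ∎

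### A.5 Proof of Proposition 5

*The case $V_{\rm in}=0$.* Let $\alpha>0$. The objective in (5) equals
$$
\frac{\alpha^2V_{\rm bet}}{(1-R^2/b^2)(d^2-\beta^2b^2)}=\frac{\alpha^2V_{\rm bet}}{(d-\beta R)^2-(Rd/b-\beta b)^2},
$$
and $d-\beta R=\alpha+\beta m=1-\beta q$. The function $Rd/b-\beta b$ is decreasing in $b$ and positive at $b=R$. It vanishes somewhere in $(R,c]$ exactly when $\alpha R\le\beta cm$.

So $\Phi(R)=\bar\alpha^2V_{\rm bet}$ if $\alpha R\le\beta cm$, an identity that also holds at $\alpha=0$. If $\alpha R>\beta cm$ and $V_{\rm bet}>0$, then $\Phi(R)>\bar\alpha^2V_{\rm bet}$.

*Upper bound.* The condition $\bar\alpha\le1/2$ means $\alpha\le\beta m$, which implies $\alpha R\le\beta cm$. Take $R,e,v$ as in A.3. Choose a linear operator $Z$ on $\mathcal X$, of rank at most one, with $Ze=v$ and norm at most $R$.

Lemma 7 with $a=0$ shows that $J+WZ$ is injective, hence invertible. Therefore $e=e'+e''$, where
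$$
(J+WZ)e'=-(I-W)P_2\theta^{\rm loc},\qquad(J+WZ)e''=-(I-W)P_1\theta^{\rm loc}.
$$
Applying Lemma 7 to each equation gives $\|e'\|_\omega^2\le\Lambda V_{\rm in}$ and $\|e''\|_\omega^2\le\bar\alpha^2V_{\rm bet}$. The triangle inequality proves (7).

*Failure above $1/2$.* Fix $\bar\alpha>1/2$ and $\tau$, and take $\eta=1/L$ and $R=R_{\rm quad}$. Then $\beta m/\alpha=(1-\bar\alpha)/\bar\alpha<1$, while $R/c\to1$ as $\kappa\to\infty$. So $\alpha R>\beta cm$ for large $\kappa$. Theorem 3(a) gives a quadratic federation with $V_{\rm in}=0$ and $\mathcal E_\infty>\bar\alpha^2V_{\rm bet}$. It violates (7) for large $t$. ∎

### A.6 Proof of Theorem 6

Consider round $s$, with its own projectors and coefficient. Put $y=T(x^s)-\theta^{\rm loc}$, so that $\|y\|_\omega^2\le q^2\mathcal E_s$. Then
$$
x^{s+1}-\theta^{\rm loc}=P_0y+(\beta P_1y-\alpha P_1\theta^{\rm loc})-P_2\theta^{\rm loc},
$$
and the three terms are orthogonal. For $\alpha>0$, Cauchy–Schwarz bounds the squared norm of the middle term by
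$$
\|P_1y\|_\omega^2+\frac{\alpha^2}{1-\beta^2}V_{\rm bet}=\|P_1y\|_\omega^2+\frac{\alpha}{2-\alpha}V_{\rm bet}.
$$
The right side is also a bound when $\alpha=0$. Hence $\mathcal E_{s+1}\le q^2\mathcal E_s+V_{\rm in}+\frac\alpha{2-\alpha}V_{\rm bet}$, and induction gives the claim.

For equality, prescribe $\mathcal E_0$ and values $U_0,\dots,U_{t-1}\ge0$. Index equally weighted clients by $\sigma\in\{\pm1\}^t$, and set
$$
\theta_\sigma^{\rm loc}=\sum_{s<t}\sigma_s\sqrt{U_s},\qquad F_\sigma(\theta)=\frac\mu2(\theta-\theta_\sigma^{\rm loc})^2,\qquad x^0_\sigma=\theta^{\rm loc}_\sigma+\sqrt{\mathcal E_0}.
$$
Let $\mathcal C_s$ pair the clients that differ only in $\sigma_s$, so that $V_{\rm in}(\mathcal C_s)=U_s$.

By induction, the error $e^s=x^s-\theta^{\rm loc}$ depends only on $\sigma_0,\dots,\sigma_{s-1}$, and $e^{s+1}=qe^s-\sigma_s\sqrt{U_s}$. These two terms are orthogonal, so $\mathcal E_{s+1}=q^2\mathcal E_s+U_s$. ∎
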